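# WHEN LOCAL INFORMATION ALMOST SURELY FAILS TO LOCALIZE THE GLOBAL OPTIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimization algorithm localizes if all limit points of its sample sequence are global minimizers. Baritompa and Stephens showed that, in any sufficiently rich class, a stochastic algorithm using only local information localizes some functions with arbitrarily small probability. For two kinds of classes we determine exactly when "arbitrarily small" can be replaced by "zero". For a class defined by a family of moduli of continuity, on a compact domain without isolated points, this is possible if and only if no single modulus dominates the family. For the continuous functions in the Sobolev space $W^{s,q}$ on a bounded Lipschitz domain in $\mathbb{R}^n$, it is possible if and only if $sq\le n$. The function on which the algorithm fails can be taken smooth away from its unique minimizer. On the class of all continuous functions, a jointly measurable algorithm fails almost surely on a Baire-generic function. In that class, functions with success probability zero remain even if the algorithm is told the optimal value, finitely many fixed bounded linear measurements and an arbitrary integer.

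**Key Words.** Global optimization, localization, stochastic algorithms, modulus of continuity, Baire category

## 1 Introduction

A bound on how fast the objective function varies lets an algorithm discard parts of the domain for good. The method of Piyavskii [1] and Shubert [2] uses a Lipschitz constant in this way, and Munos [3] works with a bound that need only hold at an optimizer. Other methods do without such a bound. DIRECT [4] eventually samples everywhere, while Strongin's algorithm [5] and AdaLIPO [6] estimate a constant from the samples.

The price of finding the optimal *value* without global information is well understood. A deterministic algorithm that does so for all continuous functions must sample a dense set; see Törn and Žilinskas [7]. Baritompa and Stephens [8] extended this to stochastic algorithms and arbitrary local information. Malherbe and Vayatis [6] gave a version for Lipschitz functions, which Serré, Kalogeratos and Vayatis [9] have formally verified.

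Less is known about *localization*, the requirement that the sample points accumulate only at global minimizers. The strongest general result we know of is Theorem 3.4 of [8]. It says that for every algorithm on a sufficiently rich class and every $\epsilon>0$, some function in the class is localized with probability less than $\epsilon$. This still allows an algorithm to have some chance on every function, and it is remarked in [8] that probability zero cannot be guaranteed in that generality.

Here we show when it can be. From any algorithm defined on the smooth functions we extract a modulus of continuity. As soon as the class contains all functions of that roughness, it contains one that is localized with probability zero (Theorem 3.2). With a simple converse, this gives a necessary and sufficient condition for classes defined by moduli of continuity (Theorem 3.4) and a sharp threshold for Sobolev classes (Corollary 4.1). We also describe how the algorithm fails. If the domain is the closure of an open set, then almost surely the algorithm either stays away from the minimizer or accumulates on a set of positive volume. For jointly measurable algorithms on the continuous functions, almost sure failure is generic (Theorem 3.5). Finally, several kinds of global information do not remove it (Theorem 5.1).

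The basic move, lowering a function where the algorithm is unlikely to look, is that of [8]. We replace the counting argument used there by an exhaustion argument of the kind familiar from measure theory. Adding infinitely many perturbations to get one bad function is the classical gliding hump method. It is used for lower bounds on convergence rates in [10, Chapter 10], and Hinder and Jiang [11] recently combined hard instances in a similar spirit. For stochastic algorithms such bounds are commonly proved with one hard distribution of functions. Section 4 shows that our result cannot be proved that way.

## 2 Definitions and Notation

Throughout, $D\subseteq\mathbb{R}^n$ is non-empty, compact and without isolated points, and "open" means open in $D$. Every non-empty open set is then uncountable. We fix a countable base $U_1,U_2,\dots$ of non-empty open sets and call them *basic*. For $f\in C(D)$, the set of global minimizers is $X_f^*$, and $\operatorname{supp}f$ is the closure of $\{f\ne0\}$. A function is *smooth* if it is the restriction of a $C^\infty$ function on $\mathbb{R}^n$.

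The first three definitions follow [8].

**Definition 2.1** *A non-empty class $\mathcal F\subseteq C(D)$ is* sufficiently rich *if, given $f\in\mathcal F$, an open set $N$, a point $x\in N$ and a real number $y$, some $g\in\mathcal F$ equals $f$ outside $N$ and has $g(x)=y$.*

**Definition 2.2** *An* algorithm on $\mathcal F$ *consists of a probability space $(\Omega,P)$ and, for each $f\in\mathcal F$, a sequence $X_f=(x_0^f,x_1^f,\dots)$ of random points of $D$ with the following properties. The point $x_0^f$ does not depend on $f$. If $f,g\in\mathcal F$ agree on an open set containing $x_0^f(\omega),\dots,x_k^f(\omega)$, then $x_j^g(\omega)=x_j^f(\omega)$ for all $j\le k+1$. The algorithm is* deterministic *if $\Omega$ is a single point.*

This covers all the sequential sampling algorithms of [8]. It allows exact values, derivatives of any order and unlimited memory. No measurability in $f$ is assumed, except in Theorem 3.5.

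Let $X'_f$ be the set of subsequential limits of $X_f$. Let $\bar X_f$ be the closure of the set of sample points, so that $\bar X_f$ consists of the sample points together with $X_f'$.

**Definition 2.3** *The algorithm* sees *the global optimum of $f$ if $\bar X_f\cap X_f^*\neq\emptyset$. We denote this event by $S_f$. It* localizes *$f$ if $X'_f\subseteq X_f^*$. We denote the probability of this by $p(f)$.*

The two conditions say that $\inf_k f(x_k^f)=\min f$ and that $\lim_k f(x_k^f)=\min f$, so both define events. We use the weaker of the two forms of localization in [8], so our negative results hold for both. Note that $X_f$ lists every point the algorithm examines, not just the best points so far.

**Definition 2.4** *A* modulus *is a continuous, concave, non-decreasing function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Put*
$$[f]_\mu=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\mu(|x-y|)},\qquad C^\mu=\{f\in C(D):[f]_\mu<\infty\}.$$
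*The* modulus class *of a non-empty family $\mathcal M$ of moduli is $\bigcup_{\mu\in\mathcal M}C^\mu$. The family is* bounded *if there is a modulus $\mu_0$ such that every $\mu\in\mathcal M$ satisfies $\mu(t)=O(\mu_0(t))$ as $t\to0$.*

Since $\mu(t)/t$ is non-increasing, $C^\mu$ contains all Lipschitz functions. Hence every modulus class is sufficiently rich. The modulus class of all moduli is $C(D)$. That family is unbounded, because $\sqrt{\mu_0}$ is never $O(\mu_0)$.

The last definition says that a narrow hole of unit depth has bounded cost, however narrow it is.

**Definition 2.5** *A linear space $E\subseteq C(D)$ with a norm $\|\cdot\|\ge\|\cdot\|_\infty$ has* cheap holes*, with constant $K$, if for every $i$ there is $\varphi_i\in E$ with*
$$\operatorname{supp}\varphi_i\subseteq U_i,\qquad \max\varphi_i\ge1,\qquad\|\varphi_i\|\le K.$$

For a non-empty open set $W$ we write $\varphi_W=\varphi_i$, where $U_i$ is the first basic set contained in $W$. With the uniform norm, both $C(D)$ and the space of smooth functions have cheap holes, with $K=1$.

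## 3 Main Results

For an open set $W$, let $M(f,W)$ be the event that no term of $X_f$ lies in $W$, and let $m(f,W)$ be its probability. Suppose $f,g\in\mathcal F$ and $\operatorname{supp}(g-f)\subseteq W$. By Definition 2.2, $X_f$ and $X_g$ agree up to and including their first term in $W$, and agree entirely if there is none. In particular,
$$M(f,W)=M(g,W).\tag{1}$$

### 3.1 Sufficiently Rich Case

All our negative results rest on one observation. If the small subsets of a region are hardly easier to miss than the region itself, then an algorithm that enters the region searches it thoroughly.

**Lemma 3.1** *Let $f\in\mathcal F$, and let $V\subseteq W$ be non-empty open sets with $X_f^*\subseteq W$. Suppose that $m(f,U)\le m(f,W)+\epsilon$ for every basic $U\subseteq V$. Then*
$$P(S_f\text{ and }y\notin\bar X_f)\le\epsilon\qquad\text{for all }y\in V.$$
*If also $V\not\subseteq X_f^*$, then $p(f)\le\epsilon$.*

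**Proof:** For basic $U\subseteq V$, the event $M(f,W)$ is contained in $M(f,U)$ and is disjoint from $S_f$. So $P(S_f\cap M(f,U))\le\epsilon$. Let $U$ run through a decreasing sequence of basic neighborhoods of $y$ whose diameters tend to zero. The events $M(f,U)$ increase to $\{y\notin\bar X_f\}$, which proves the first claim.

If $V\not\subseteq X_f^*$, the open set $V\setminus X_f^*$ is uncountable. Each $x_k^f$ has at most countably many atoms, so some $y\in V\setminus X_f^*$ is almost surely never sampled. Localization implies $S_f$ and $y\notin X'_f$, and so almost surely implies $y\notin\bar X_f$. Hence $p(f)\le\epsilon$. □

This already gives Theorem 3.4 of [8], with a stronger conclusion.

**Theorem 3.1** *For any algorithm on a sufficiently rich class $\mathcal F$ and any $\epsilon>0$, there are $f\in\mathcal F$ and an open set $W\supsetneq X_f^*$ such that $p(f)\le\epsilon$ and*
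$$P(S_f\text{ and }y\notin\bar X_f)\le\epsilon\qquad\text{for all }y\in W.$$

**Proof:** Let $s$ be the supremum of $m(g,W)$ over all $g\in\mathcal F$ and non-empty open $W$. Choose a pair with $m(g,W)\ge s-\epsilon$, and a non-empty open set $N$ with $\bar N\subsetneq W$. Richness gives $f\in\mathcal F$ equal to $g$ outside $N$ with $\min f<\min g$. Then $X_f^*\subseteq N$. By (1), every basic $U$ satisfies $m(f,U)\le s\le m(f,W)+\epsilon$. Apply Lemma 3.1 with $V=W$. □

### 3.2 Zero Probability Case

To reach $\epsilon=0$ we repeat this step in shrinking regions. Later changes must not undo earlier ones, and the limit function must stay in the class. We keep track of both with a budget.

In this subsection we fix a space $E$ with cheap holes and constant $K$, a function $g_0\in C(D)$, a number $c<\min g_0$, and an algorithm on a class $\mathcal F\supseteq g_0+E$.

A *position* is a triple $\pi=(g,W,\beta)$, where $g\in g_0+E$, the set $W$ is non-empty and open, and
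$$g>c\ \text{ on }D,\qquad K\sup_W(g-c)<\beta.$$
Thus the budget $\beta$ pays for a hole in $W$ down to level $c$. For positions, we write $(g',W',\beta')\preceq(g,W,\beta)$ if
$$W'\subseteq W,\qquad\operatorname{supp}(g'-g)\subseteq W,\qquad\|g'-g\|+\beta'\le\beta.$$
This relation is reflexive and transitive. Put $m(\pi)=m(g,W)$. By (1), $\pi'\preceq\pi$ implies $m(\pi')\ge m(\pi)$.

**Lemma 3.2** *Let $\pi=(g,W,\beta)$ be a position. There is a largest $a$ for which $g-a\varphi_W\ge c$, and the function $f_\pi=g-a\varphi_W$ satisfies $\min f_\pi=c$ and $\|f_\pi-g\|<\beta$. For every $\eta>0$ there is a position $(h,V,\gamma)\preceq\pi$, with $h=g-b\varphi_W$ and $b$ rational, such that*
$$\bar V\subseteq W,\quad\operatorname{diam}V\le\eta,\quad\|h-g\|+(K+2)\gamma\le\beta,\quad\|h-f_\pi\|+\gamma\le\eta.$$

**Proof:** The set of $t\ge0$ with $g-t\varphi_W\ge c$ is closed and contains all small $t$. Evaluating at a point where $\varphi_W\ge1$ shows that it is bounded by $\sup_W(g-c)$. So $a$ exists, $a>0$ and $\|f_\pi-g\|\le Ka<\beta$. By maximality, $f_\pi(x)=c$ for some $x$. Since $g(x)>c$, we have $x\in W$.

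Choose $\gamma\in(0,\eta/2]$ with $Ka+(K+2)\gamma\le\beta$. For $0<b<a$, the function $h=g-b\varphi_W$ is a proper convex combination of $g$ and $f_\pi$, so $h>c$. Take $b$ rational and so close to $a$ that $\|h-f_\pi\|\le\eta/2$ and $K(h(x)-c)<\gamma$. Any small enough open neighborhood $V$ of $x$ now works. □

The next lemma is one step of the construction. Part (ii) is the exhaustion, and part (iii) protects it against later changes.

**Lemma 3.3** *Let $\pi=(g,W,\beta)$ be a position, $k\ge1$ an integer and $0<\eta\le1/k$. There is a position $\pi'=(g',W',\beta')\preceq\pi$ such that*

(i) *$\overline{W'}\subseteq W$, $\operatorname{diam}W'\le1/k$ and $\|g'-g\|+(K+2)\beta'\le\beta$;*

(ii) *$m(\sigma)\le m(\pi')+1/k$ for every position $\sigma\preceq\pi'$;*

(iii) *$m(f,U_i)\le m(g',U_i)+2/k$ for all $i\le k$ and all $f\in\mathcal F$ with $\operatorname{supp}(f-g')\subseteq W'$;*

(iv) *$\|f_{\pi'}-f_\pi\|\le\eta$.*

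**Proof:** Take $\rho=(h,V,\gamma)$ from Lemma 3.2, and let $s=\sup\{m(\sigma):\sigma\preceq\rho\}$. Choose a position $(g',N,\beta')\preceq\rho$ with $m(g',N)\ge s-1/k$.

Choose $T\ge1$ so large that, for each $i\le k$, the probability that $X_{g'}$ enters $U_i$, but not within its first $T$ terms, is at most $1/k$. The set $N$ is infinite, so it contains $kT$ disjoint non-empty open sets. The first $T$ terms of $X_{g'}$ meet at most $T$ of these. Hence one of them, $W'$, is met by these terms with probability at most $1/k$. Put $\pi'=(g',W',\beta')$, so that
$$\pi'\preceq(g',N,\beta')\preceq\rho\preceq\pi.$$

Part (i) follows from Lemma 3.2, since $W'\subseteq V$ and $\|g'-h\|+\beta'\le\gamma$. For (ii), note that $m(\sigma)\le s\le m(\pi')+1/k$.

For (iii), fix $i\le k$. Outside an event of probability at most $2/k$, the first $T$ terms of $X_{g'}$ avoid $W'$, and they meet $U_i$ if $X_{g'}$ ever does. When they avoid $W'$, they are also the first $T$ terms of $X_f$. So outside that event, $M(f,U_i)$ implies $M(g',U_i)$.

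Finally,
$$\|f_{\pi'}-f_\pi\|\le\beta'+\|g'-h\|+\|h-f_\pi\|\le\gamma+\|h-f_\pi\|\le\eta.\qquad\square$$

We have no control over the slope of $f_{\pi'}-f_\pi$. However, only countably many steps will be under consideration, and one modulus can accommodate them all. The argument is a form of du Bois-Reymond's diagonal method.

**Lemma 3.4** *Let $H_1,H_2,\dots$ be sets of Lipschitz functions on $D$, each with $\inf_{h\in H_i}\|h\|_\infty=0$. There is a modulus $\mu_*$ such that every modulus $\mu$ with*
$$\limsup_{t\to0}\mu(t)/\mu_*(t)>0\tag{2}$$
*satisfies $\inf_{h\in H_i}[h]_\mu=0$ for all $i$.*

**Proof:** Let $\operatorname{Lip}h$ be the Lipschitz constant of $h$, and put
$$\psi_i(t)=\min\Big\{1,\ \inf_{h\in H_i}\big(2\|h\|_\infty+t\operatorname{Lip}h\big)\Big\}.$$
Each $\psi_i$ is concave and non-decreasing, and $\psi_i(t)\to0=\psi_i(0)$ as $t\to0$. Hence
$$\mu_*(t)=t+\sum_{i\ge1}2^{-i}\sqrt{\psi_i(t)}$$
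is a modulus, and $\psi_i\le4^i\mu_*^2$.

For any modulus $\mu$ and any $t>0$,
$$[h]_\mu\le\frac{2\|h\|_\infty+t\operatorname{Lip}h}{\mu(t)}.$$
To see this, use $\mu(d)\ge\mu(t)$ for points at distance $d\ge t$, and $\mu(d)\ge d\mu(t)/t$ for $d<t$. So for all small $t$,
$$\inf_{h\in H_i}[h]_\mu\le\frac{\psi_i(t)}{\mu(t)}\le4^i\mu_*(t)\,\frac{\mu_*(t)}{\mu(t)}.$$
By (2), the right side tends to zero along some sequence $t\to0$. □

We can now prove the main theorem.

**Theorem 3.2** *Let $E$ be a space of Lipschitz functions that has cheap holes with constant $K$. Let $g_0\in C(D)$, $c<\min g_0$ and $\beta_0>K(\min g_0-c)$. For any algorithm on a class $\mathcal F\supseteq g_0+E$ there is a modulus $\mu_*$ with the following property. For every modulus $\mu$ satisfying (2) there is a function*
$$f=g_0+\sum_{k\ge1}h_k,\qquad h_k\in E,\qquad\sum_{k\ge1}\|h_k\|\le\beta_0,$$
*such that*

(a) *$f-g_0\in C^\mu$;*

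(b) *$f$ has a unique global minimizer $x^*$, with $f(x^*)=c$, and each neighborhood of $x^*$ contains the supports of all but finitely many $h_k$;*

(c) *if $f\in\mathcal F$, then $p(f)=0$ and*
$$\lim_{y\to x^*}P(S_f\text{ and }y\notin\bar X_f)=0.\tag{3}$$

**Proof:** We build a countable tree of positions, read off $\mu_*$ from it, and obtain $f$ as the limit along a branch chosen to suit $\mu$.

If $W_0$ is a small open neighborhood of a minimizer of $g_0$, then $\pi_0=(g_0,W_0,\beta_0)$ is a position. It is the root, on level $0$. For each node $\pi$ on level $k-1$ and each integer $j\ge k$, apply Lemma 3.3 with $k$ and $\eta=1/j$, and make the resulting position a child of $\pi$. By (iv), each of the countably many sets
$$H_\pi=\{f_{\pi'}-f_\pi:\pi'\text{ a child of }\pi\}\subseteq E$$
contains functions of arbitrarily small uniform norm. Let $\mu_*$ be given by Lemma 3.4.

If $\mu$ satisfies (2), we can choose a branch $\pi_k=(g_k,W_k,\beta_k)$, $k\ge0$, with
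$$[f_{\pi_k}-f_{\pi_{k-1}}]_\mu\le2^{-k}\qquad(k\ge1).\tag{4}$$
Put $h_k=g_k-g_{k-1}$. By (i), $\sum\|h_k\|\le\beta_0$ and $\beta_k\to0$. So $g_k$ converges uniformly to a continuous function $f$. Since $\|f_{\pi_k}-g_k\|<\beta_k$, so does $f_{\pi_k}$. The function $f_{\pi_0}-g_0$ is Lipschitz, so (4) gives (a).

We have $\operatorname{supp}h_{k+1}\subseteq W_k$, and $f-g_{k+1}$ vanishes outside $W_{k+1}$, whose closure lies in $W_k$. Therefore
$$\operatorname{supp}(f-g_k)\subseteq W_k\qquad\text{for all }k.\tag{5}$$
By (i) and compactness, the sets $W_k$ intersect in a single point $x^*$. From $0<g_k(x^*)-c<\beta_k/K$ we get $f(x^*)=c$. Any other point $y$ lies outside some $W_k$, and then $f(y)=g_k(y)>c$. As $\operatorname{diam}W_k\to0$, this proves (b).

Now suppose $f\in\mathcal F$. Fix $k\ge1$ and a basic set $U_i\subseteq W_{k+1}$. For $j\ge\max(i,k+1)$ consider
$$\sigma_j=\big(g_j,\ U_i,\ (K+1)\beta_{k+1}\big).$$
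Since $\pi_j\preceq\pi_{k+1}$, we have $\|g_j-g_{k+1}\|\le\beta_{k+1}$. Hence
$$K\sup_{U_i}(g_j-c)\le K\sup_{W_{k+1}}(g_{k+1}-c)+K\beta_{k+1}<(K+1)\beta_{k+1},$$
so $\sigma_j$ is a position. Also $U_i\subseteq W_k$, $\operatorname{supp}(g_j-g_k)\subseteq W_k$ and, by (i),
$$\|g_j-g_k\|+(K+1)\beta_{k+1}\le\|g_{k+1}-g_k\|+(K+2)\beta_{k+1}\le\beta_k.$$
So $\sigma_j\preceq\pi_k$. By (5) we may use (iii) on level $j$. Following it with (ii) on level $k$ gives
$$m(f,U_i)\le m(g_j,U_i)+\frac2j\le m(g_k,W_k)+\frac1k+\frac2j.$$
Let $j\to\infty$. By (1) and (5) we obtain
$$m(f,U_i)\le m(f,W_k)+\frac1k.$$

Lemma 3.1 now applies with $V=W_{k+1}$, $W=W_k$ and $\epsilon=1/k$. It bounds $p(f)$ by $1/k$, and it bounds the probability in (3) by $1/k$ for all $y\in W_{k+1}$. Since $k$ is arbitrary, (c) follows. □

Property (3) says that an algorithm which finds the optimum of $f$ at all does so by exhaustive search nearby.

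**Corollary 3.1** *Let $D$ be the closure of an open subset of $\mathbb{R}^n$, and let $f\in\mathcal F$ be as in Theorem 3.2. Then almost surely either $X_f$ avoids a neighborhood of $x^*$, or $X_f'$ has positive volume.*

**Proof:** Let $B_r$ be the set of points of $D$ within distance $r$ of $x^*$. It has positive volume. The set $\bar X_f\setminus X_f'$ is countable, and $\inf_k|y-x_k^f(\omega)|$ is jointly measurable in $(y,\omega)$. By Fubini's theorem,
$$P(S_f\text{ and }\operatorname{vol}X_f'=0)\le\frac1{\operatorname{vol}B_r}\int_{B_r}P(S_f\text{ and }y\notin\bar X_f)\,dy.$$
By (3), the right side tends to zero with $r$. □

### 3.3 Positive Probability Case

For the converse we run branch and bound with a guessed constant. The deterministic part of the next result is standard, in the spirit of [1, 2], and the one-sided condition (6) is taken from Munos [3]. We include the proof for completeness.

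**Theorem 3.3** *Let $\mu$ be a modulus. For each integer $L\ge1$ there is a deterministic algorithm on $C(D)$, using only function values, that localizes every $f$ having a global minimizer $x^*$ with*
$$f(y)-f(x^*)\le L\mu(|y-x^*|)\qquad\text{for all }y\in D.\tag{6}$$
*If $[f]_\mu\le L$, it gives $X_f'=X_f^*$. There is a single stochastic algorithm with $p(f)>0$ for every $f$ that satisfies (6) for some $L$.*

**Proof:** For $k\ge0$, let $N_k\subseteq D$ be a finite set that comes within $2^{-k}$ of every point of $D$. Put $R_0=N_0$. At stage $k$, sample all points of $R_k$ and keep those $x$ with
$$f(x)\le\min_{R_k}f+L\mu(2^{-k}).$$
Let $R_{k+1}$ consist of the points of $N_{k+1}$ within $2^{1-k}$ of a kept point. Each $R_k$ is finite and non-empty.

Assume (6). A point of $R_k$ within $2^{-k}$ of $x^*$ has value at most $\min f+L\mu(2^{-k})$, so it is kept. Then $R_{k+1}$ contains a point within $2^{-k-1}$ of $x^*$. By induction such points exist at every stage, so $x^*\in X'_f$. Moreover, all points kept at stage $k$ have value at most $\min f+2L\mu(2^{-k})$. Uniform continuity gives $\max_{R_{k+1}}f\to\min f$, so the algorithm localizes. If $[f]_\mu\le L$, then (6) holds at every minimizer and $X_f'=X_f^*$.

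For the last claim, choose $L$ with probability $2^{-L}$. □

The chosen $L$ can be recorded in the location of one extra sample point at the start. So this algorithm also meets the definition in [8].

Together, the last two theorems settle the question for every modulus class.

**Theorem 3.4** *Let $\mathcal F$ be the modulus class of $\mathcal M$. The following are equivalent.*

(a) *$\mathcal M$ is bounded.*

(b) *There are countably many deterministic algorithms on $\mathcal F$ such that each $f\in\mathcal F$ is localized by one of them.*

(c) *Some algorithm on $\mathcal F$ has $p(f)>0$ for every $f\in\mathcal F$.*

*If $\mathcal M$ is unbounded, as it is for $C(D)$, then for every algorithm there is $f\in\mathcal F$ with $p(f)=0$. This function can be chosen to have a unique global minimizer $x^*$, to satisfy (3), and to agree with a smooth function outside each neighborhood of $x^*$.*

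**Proof:** If $\mathcal M$ is bounded by $\mu_0$, then $\mathcal F\subseteq C^{\mu_0}$, and Theorem 3.3 gives (b). Running the $j$th algorithm in (b) with probability $2^{-j}$ gives (c).

Suppose $\mathcal M$ is unbounded, and take any algorithm on $\mathcal F$. Apply Theorem 3.2 with $E$ the smooth functions in the uniform norm, $g_0=1$, $c=0$ and $\beta_0=2$. Some $\mu\in\mathcal M$ is not $O(\mu_*)$, and so satisfies (2). The resulting $f$ lies in $C^\mu\subseteq\mathcal F$ and has all the stated properties. In particular (c) fails. □

The exceptional point $x^*$ cannot be removed. With $\mu(t)=t$, the stochastic algorithm of Theorem 3.3 has $p(f)>0$ for every continuous $f$ that is differentiable at a global minimizer.

### 3.4 Generic Case

Under a measurability assumption, the functions with $p(f)=0$ are typical. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. We use two standard facts about a Banach space [12, Section 8]. No open ball is meagre. If a Borel set $Z$ is not meagre, then $B\setminus Z$ is meagre for some open ball $B$.

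**Theorem 3.5** *Let $E$ be a Banach space with cheap holes, for example $C(D)$. Take an algorithm on $E$ for which each map $(f,\omega)\mapsto x_k^f(\omega)$ is jointly measurable, where $E$ carries its Borel sets. Then $p(f)=0$ for all $f$ outside a meagre subset of $E$.*

**Proof:** We first check that the set $Y$ of functions with more than one minimizer is meagre. For $j\ge1$, the set $\{f:\operatorname{diam}X_f^*<1/j\}$ is open, because functions uniformly close to $f$ have all their minimizers close to $X_f^*$. It is also dense. Indeed, given $f$ and $t>0$, take a non-empty open $W$ of diameter less than $1/j$ on which $f<\min f+t$. Then $f-t\varphi_W$ is within $Kt$ of $f$ and has all its minimizers in $W$. So $Y$ is meagre.

The set of $(f,\omega)$ with $f(x_k^f(\omega))\to\min f$ is jointly measurable, so $p$ is a Borel function. Suppose, for a contradiction, that $Z=\{p>\epsilon\}$ is not meagre for some $\epsilon>0$. Take an open ball $B$ with $B\setminus Z$ meagre.

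Let $\Gamma$ be the countable set of rational linear combinations of the $\varphi_i$. Choose $g_0\in B$ outside all the meagre sets $(Y\cup(B\setminus Z))-u$, $u\in\Gamma$. Then
$$\text{every }h\in(g_0+\Gamma)\cap B\text{ has a unique minimizer and }p(h)>\epsilon.\tag{7}$$

Choose $\beta_0>0$ so that $B$ contains the closed ball of radius $\beta_0$ about $g_0$. Choose $c<\min g_0$ with $K(\min g_0-c)<\beta_0$. As before, there is a position $\pi_0=(g_0,W_0,\beta_0)$. Let $\mathcal Q$ be the set of positions $\pi\preceq\pi_0$ whose function lies in $g_0+\Gamma$. Choose $\pi=(g,W,\beta)\in\mathcal Q$ with $m(\pi)\ge\sup_{\mathcal Q}m-\epsilon$.

Lemma 3.2, with $\eta<\min g-c$, gives a position $(h,V,\gamma)\preceq\pi$ in $\mathcal Q$ with $\min h\le c+\eta<\min g$. Hence $X_h^*\subseteq W$. For each basic $U\subseteq V$ we have $(h,U,\gamma)\in\mathcal Q$, so by (1),
$$m(h,U)\le m(g,W)+\epsilon=m(h,W)+\epsilon.$$
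Now $h\in(g_0+\Gamma)\cap B$, so $X_h^*$ is a single point and $V\not\subseteq X_h^*$. Lemma 3.1 gives $p(h)\le\epsilon$, contradicting (7). Thus each set $\{p>1/j\}$ is meagre, and so is their union. □

## 4 Examples

Every countable family $\{\mu_j\}$ of moduli is bounded, by $\sum_j2^{-j}\min(1,\mu_j)$. So one algorithm has a positive chance on every Hölder continuous function, without being told the exponent or the constant. This confirms the remark in [8], and shows that richness alone cannot give probability zero.

For Sobolev classes, the dividing line is the critical exponent.

**Corollary 4.1** *Let $D$ be the closure of a bounded Lipschitz domain in $\mathbb{R}^n$. Let $s>0$, $1\le q<\infty$ and $\mathcal F=W^{s,q}\cap C(D)$, with norm $\|\cdot\|_{W^{s,q}}+\|\cdot\|_\infty$.*

(a) *If $sq>n$, some algorithm has $p(f)>0$ for all $f\in\mathcal F$.*

(b) *If $sq\le n$, every algorithm on $\mathcal F$ has $p(f)=0$ for some $f\in\mathcal F$ that is smooth away from its unique global minimizer. If the algorithm is jointly measurable, then $p=0$ outside a meagre subset of $\mathcal F$.*

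**Proof:** If $sq>n$, the Sobolev embedding theorem [13, Section 1.4.4] says that $W^{s,q}$ is contained in a Hölder space of some positive exponent. So Theorem 3.3 gives (a).

For (b), let $\phi$ be a $C^\infty$ function supported in the unit ball of $\mathbb{R}^n$, with $0\le\phi\le1=\phi(0)$. By scaling, for $0<r\le1$ the function $\phi((x-z)/r)$ has $W^{s,q}$ norm at most $Cr^{n/q-s}\le C$. Hence $\mathcal F$ and its subspace $E$ of smooth functions both have cheap holes. Apply Theorem 3.2 to $E$ with $g_0=1$, $c=0$ and $\mu=\mu_*$. The series for $f$ converges in the Banach space $\mathcal F$, so $f\in\mathcal F$ and $p(f)=0$. The last claim is Theorem 3.5. □

The case $n=s=q=1$ shows that every algorithm on the absolutely continuous functions on an interval fails almost surely on one of them.

Theorem 3.5 applies to any method that chooses its next point by a Borel rule from earlier points, function values and random numbers. This includes simulated annealing with a fixed or adaptive cooling schedule, provided rejected proposals are counted as sample points. It does not prevent the best value found from converging to the optimum, as it does for pure random search.

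In Corollary 3.1, "positive volume" cannot be improved to "non-empty interior". Take $D=[0,1]$, and let $G\subseteq\mathbb{R}$ be closed, nowhere dense and $1$-periodic, with measure $1/2$ in each period. Draw $\theta$ uniformly from $[0,1]$ and sample a dense sequence in $(G+\theta)\cap D$. This algorithm sees the optimum of every function with probability at least $1/2$, yet $X_f'$ is always nowhere dense.

Finally, no single random function defeats all algorithms. A Borel probability measure on $C(D)$ gives mass at least $1-\epsilon$ to some compact set. By the Arzelà–Ascoli theorem, the functions in that set share a modulus. By Theorem 3.3, one deterministic algorithm localizes all of them. So Theorem 3.2 cannot be proved by averaging over a distribution chosen before the algorithm.

## 5 Extensions

Theorem 3.2 lets us prescribe the optimal value and the space of perturbations in advance. It therefore also covers algorithms that are given some global information.

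**Theorem 5.1** *Let $\mathcal F$ be the modulus class of an unbounded family, for example $C(D)$. Let $\Lambda:C(D)\to\mathbb{R}^r$ be a bounded linear map, and let $J:\mathcal F\to\{1,2,\dots\}$ be any map. Suppose an algorithm $A_{c,v,j}$ on $\mathcal F$ is given for each $c\in\mathbb{R}$, $v\in\mathbb{R}^r$ and $j\ge1$. Then there is $f\in\mathcal F$ that $A_{\min f,\,\Lambda f,\,J(f)}$ localizes with probability zero.*

**Proof:** Let $E$ be the space of smooth functions in the kernel of $\Lambda$, with the uniform norm. Any basic set contains the disjoint supports of $r+1$ non-zero smooth functions. Some non-zero combination of these lies in $E$, and a multiple of it has maximum and norm both equal to $1$. So $E$ has cheap holes with $K=1$.

Put $g_0=1$, $c=0$ and $v=\Lambda g_0$. Consider the algorithm that chooses $j$ with probability $2^{-j}$ and then runs $A_{0,v,j}$. As in the proof of Theorem 3.4, Theorem 3.2 gives $f\in\mathcal F$ with $\min f=0$ that this algorithm localizes with probability zero. Since $f-g_0$ is a uniform limit of members of $E$, we have $\Lambda f=v$. Every $A_{0,v,j}$ localizes $f$ with probability zero, including the one with $j=J(f)$. □

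Here $\Lambda$ may list the mean of $f$ and finitely many of its moments or Fourier coefficients. The integer $J(f)$ may encode any finite message written by someone who knows $f$ completely, such as the location of the minimizer to a million digits.

It is observed in [8] that an algorithm's parameters can conceal global information. Theorem 3.2 gives a general form of this observation. With $E$ the smooth functions and $g_0=1$, the modulus $\mu_*$ is constructed solely from the algorithm's behavior on smooth functions. If the algorithm has $p(f)>0$ throughout some $C^\mu$, then $\mu(t)=o(\mu_*(t))$ as $t\to0$.

Apart from the statements about smoothness and volume, the proofs in Section 3 use only that $D$ is a compact metric space without isolated points. They hold in that setting, with Lipschitz functions in place of smooth ones.

## 6 Summary and Conclusions

On a sufficiently rich class, no algorithm using only local information has a probability of localizing that is bounded away from zero [8]. We have shown that on the continuous functions every such algorithm has probability exactly zero on some function, and on a generic function if the algorithm is jointly measurable. Functions with probability zero remain when the optimal value, finitely many bounded linear measurements and a finite message are supplied.

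For modulus classes, a positive chance on every function is possible exactly when one modulus dominates the defining family. For Sobolev classes on Lipschitz domains, it is possible exactly when $sq>n$. In both settings, whenever it is possible at all, it is achieved by branch and bound with a guessed constant. We do not have a necessary and sufficient condition for an arbitrary sufficiently rich class.
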